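\documentclass[conference,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\sU}{\mathsf U}
\newcommand{\sY}{\mathsf Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\deq}{\triangleq}
\newcommand{\one}{\mathbf 1}

\title{\Large\bf Fundamental Limitations of Adaptive Dynamical Systems\\
from One Application of Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raginsky's Meta-Theorem limits how reliably a controlled stochastic system
can be identified, in terms of the metric entropy of the uncertainty set and
a sum of one-step divergences. We prove it from the definition of divergence
with one application of Jensen's inequality. The proof uses no mutual
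information, no Fano inequality, no data processing inequality and no chain
rule. It dispenses with the absolute continuity hypothesis and gives a
slightly stronger bound. With a different test function, the same argument
yields Raginsky's lower bound on the time needed to regulate an unknown
linear system, without packing sets, estimators or persistent excitation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much information theory does it take to show that a controller cannot
learn too quickly? The Meta-Theorem of Raginsky \cite[Theorem~1]{Rag10} says
that, if $N$ systems can be told apart in closed loop, then on average their
transition laws must accumulate a divergence of order $\log N$ from any
auxiliary system. Its proof has three stages:
\begin{enumerate}
\item Fano's inequality bounds the probability of correct identification by a
mutual information.
\item The chain rule splits this information over time, and a Markov property
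removes the terms due to the controller.
\item A divergence decomposition replaces the Bayesian predictive law in each
remaining term by an auxiliary kernel.
\end{enumerate}
We replace all three by the following observation. Multiply together the
one-step likelihood ratios of the auxiliary system to the true one, and
multiply by a further factor $N+1$ if the identification is correct. The
result has mean at most $2$, so its logarithm has mean at most $\log 2$. This
is the Meta-Theorem.

The shortest earlier routes that we know of have two parts: a Fano inequality
with an arbitrary reference measure, applied to whole trajectories, and the
chain rule for divergence. For the first part, Gerchinovitz, M\'enard and
Stoltz \cite[Sec.~3]{GMS20} use joint convexity, data processing and a bound
on the binary divergence. Data processing also underlies the interactive Fano
method of Chen et al.\ \cite{Chen24} (see also \cite{BOS26}). Sharma, Parewa
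and Kumar \cite[Sec.~7]{SPK26} reduce the ingredients of this route to three
uses of $\log x\le x-1$. Baraud \cite{Bar18} gives a very short convexity
argument based on the maximum likelihood rule, but its additive constant
$1-1/N$ exceeds the required $\log 2$ once $N\ge4$.

Closest to our argument are the lower bounds obtained from the
Donsker--Varadhan variational formula \cite{DV75} by Birg\'e \cite{Bir05},
Massart \cite{Mas07} and Zhang \cite{Zha06}. Our Jensen step is the classical
proof of the easy half of that formula. Running the given scheme against an
auxiliary system is the idea of the meta-converse of Polyanskiy, Poor and
Verd\'u \cite{PPV10}. We claim neither idea as new. The simplification comes
from applying them directly to the one-step ratios, with the true system in
the denominator. The divergence between trajectory laws then never appears,
so it needs neither a lower bound nor a decomposition. All that is needed is
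an inequality between kernels, which holds at every history.

Section~\ref{sec:meta} contains the proof. Section~\ref{sec:control} treats
the principal application in \cite{Rag10}, the minimum time for adaptive
control.

\section{The ingredients: systems, controllers, auxiliary kernels}
\label{sec:ingredients}

The setting is that of \cite{Rag10}. Outputs $Y_t$ and inputs $U_t$ take
values in standard Borel spaces $\sY$ and $\sU$. We write $Z_t=(Y_t,U_t)$ and
$Z^t=(Z_1,\ldots,Z_t)$. A \emph{system} $\theta$ is a sequence of stochastic
kernels $P_{\theta,t}(dy_t|z^{t-1})$, and a \emph{controller} $\gamma$ is a
sequence of stochastic kernels $\gamma_t(du_t|z^{t-1},y_t)$. Together they
generate the closed-loop law
\begin{align}\label{eq:loop}
\Pi_{\theta,\gamma}(dz^T)=\prod_{t=1}^T
P_{\theta,t}(dy_t|z^{t-1})\,\gamma_t(du_t|z^{t-1},y_t),
\end{align}
with expectation $\E_{\theta,\gamma}$. Any sequence of \emph{auxiliary
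kernels} $Q_t=\QQ_{Y_t|Z^{t-1}}$ is one more system. Its closed-loop law under
the same controller is denoted by $\Pi_{Q,\gamma}$, with expectation
$\E_{Q,\gamma}$.

The \emph{uncertainty set} $\Lambda$ is a set of systems carrying a metric
$\rho$. Let $\Lambda_\eps=\{\theta_1,\ldots,\theta_N\}$ be an
$\eps$-separated subset of largest size, so that the metric entropy is
$H_\rho(\eps;\Lambda)=\log N$. Logarithms are natural. An
\emph{identification algorithm} is a measurable function
$\hat\theta_T=\hat\theta_T(Z^T)$ with values in $\Lambda_\eps$.

\section{Prelude: divergence and likelihood ratios}
\label{sec:prelude}

We write the definition of divergence in a form that requires no absolute
continuity. Let $P$ and $Q$ be probability measures with densities $p$ and
$q$ relative to $P+Q$. Put $g=q/p$ where $p>0$, and $g=0$ elsewhere. Then,
with $\log 0=-\infty$,
\begin{align*}
g\,dP=\one\{p>0\}\,dQ\le dQ,\quad D(P\|Q)=-\!\int\log g\,dP.
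\end{align*}
For kernels into a standard Borel space, the densities can be chosen jointly
measurable in the point and the conditioning variable (Doob's version of the
Radon--Nikodym theorem \cite[Ch.~V]{Cin11}). So each pair
$P_{\theta,t},Q_t$ has a measurable ratio $g_{\theta,t}(z^{t-1},y_t)\ge0$ with
\begin{gather}
g_{\theta,t}\,P_{\theta,t}(dy_t|z^{t-1})\le Q_t(dy_t|z^{t-1})
\quad\text{for all }z^{t-1},\label{eq:onestep}\\
\E_{\theta,\gamma}\log g_{\theta,t}
=-\E_{\theta,\gamma}D(P_{\theta,t}\|Q_t).\label{eq:div}
\end{gather}
By \eqref{eq:onestep}, $\E_{\theta,\gamma}\,g_{\theta,t}\le1$, so the positive
part of $\log g_{\theta,t}$ is integrable. The expectations in \eqref{eq:div}
therefore exist and may be added, even when some of them equal $-\infty$.

\section{The Meta-Theorem}
\label{sec:meta}

Under $\PP$, let $W$ be uniform on $\{1,\ldots,N\}$ and let $Z^T$ have law
$\Pi_{\theta_W,\gamma}$ given $W$. Define
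\begin{align*}
D_t&\deq D\big(\PP_{Y_t|Z^{t-1},W}\big\|\QQ_{Y_t|Z^{t-1}}\big|
\PP_{Z^{t-1},W}\big)\\
&=\E\,D\big(P_{\theta_W,t}(\cdot|Z^{t-1})\big\|Q_t(\cdot|Z^{t-1})\big).
\end{align*}
(The statement in \cite{Rag10} also averages over $U_t$. This gives the same
number, since neither kernel depends on $U_t$.)

\begin{theorem}\label{thm:main}
For every controller, every identification algorithm and every sequence of
auxiliary kernels,
\begin{align}\label{eq:strong}
\PP\{\hat\theta_T=\theta_W\}\log(N+1)\le\sum_{t=1}^T D_t+\log2.
\end{align}
In particular,
\begin{align}\label{eq:meta}
H_\rho(\eps;\Lambda)\min_{\theta\in\Lambda_\eps}
\Pi_{\theta,\gamma}\{\hat\theta_T=\theta\}\le\sum_{t=1}^T D_t+\log2.
\end{align}
\end{theorem}

\begin{proof}
Put
\begin{align*}
G_\theta\deq\prod_{t=1}^T g_{\theta,t},\qquad
S_\theta\deq1+N\,\one\{\hat\theta_T=\theta\}.
\end{align*}
Applying \eqref{eq:onestep} to each system factor of \eqref{eq:loop}, from
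$t=T$ down to $t=1$, gives
\begin{align}\label{eq:dom}
G_\theta\,d\Pi_{\theta,\gamma}\le d\Pi_{Q,\gamma}.
\end{align}
The algorithm names just one system, so $\sum_i S_{\theta_i}=2N$ on every
trajectory. Hence
\begin{align}\label{eq:two}
\E\,[G_{\theta_W}S_{\theta_W}]
\le\frac1N\sum_{i=1}^N\E_{Q,\gamma}S_{\theta_i}=2.
\end{align}
By Jensen's inequality and \eqref{eq:div},
\begin{align*}
\log2&\ge\E\log S_{\theta_W}+\E\log G_{\theta_W}\\
&=\PP\{\hat\theta_T=\theta_W\}\log(N+1)-\sum_{t=1}^T D_t.
\end{align*}
This is \eqref{eq:strong}. A minimum is at most an average, so
\eqref{eq:meta} follows.
\end{proof}

Inequality \eqref{eq:meta} is the Meta-Theorem, now without the hypothesis
$\PP_{Y_t|Z^{t-1}}\ll\QQ_{Y_t|Z^{t-1}}$. In the language of Kelly
\cite{Kel56}, $S_{\theta_W}/2$ is the wealth of a gambler who keeps half of a
unit stake and bets the rest on $\hat\theta_T$ at fair odds. The $\log2$ is
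the price of this hedge.

The form \eqref{eq:strong}, which can also be extracted from the binary
divergence version of Fano's inequality, is attained for every $N$. Take
$T=1$, $\sY=\Lambda_\eps$, $Q_1$ uniform,
$P_{\theta,1}=\frac12(Q_1+\delta_\theta)$ and $\hat\theta_1=Y_1$. Then
$G_\theta S_\theta\equiv2$, so \eqref{eq:two} and Jensen's inequality are
both equalities.

\section{Minimum time in adaptive control}
\label{sec:control}

The proof of the Meta-Theorem is complete. We now show that changing the test
function $S_\theta$ also shortens its principal application. Consider
\begin{align*}
Y_{t+1}=AY_t+U_t+V_{t+1},\qquad t\ge1,
\end{align*}
in $\Reals^n$. The $V_t$ are i.i.d.\ $N(0,\sigma^2I)$ and independent of
$Y_1$, whose law does not depend on $A$. Each $U_t$ is a Borel function of
$(Z^{t-1},Y_t)$, and $\Lambda$ is the unit ball of $\Reals^{n\times n}$ in
the spectral norm. The regret and the minimum time are
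\begin{align*}
R_T(A)&\deq\E_{A,\gamma}J_T(A),\quad
J_T(A)\deq\sum_{t=1}^T\|AY_t+U_t\|^2,\\
T^*_\gamma(\eps)&\deq\sup_{A\in\Lambda}\,\inf\{T\ge1:R_T(A)<\eps T\}.
\end{align*}

Theorem~4 of \cite{Rag10} states that
$T^*_\gamma(\eps)=\Omega(n^2\sigma^2\eps^{-1}\log\eps^{-1})$ for persistently
exciting controllers. These are the controllers for which, for some $c>0$ and
$\delta<1/4$, we have $\sum_{t\le T}Y_tY_t^\tr\succeq cTI$ with probability
at least $1-\delta$, for all large $T$ uniformly over $\Lambda$. The proof
there builds a least-squares estimator from the controller, rounds it to a
packing set and invokes the Meta-Theorem. We use the regret itself as the
test function instead.

Lower bounds for this problem go back to Nemirovski and Tsypkin \cite{NT84},
and logarithmic regret to Lai \cite{Lai86}; we claim no novelty for the rate
or its constant. The passage to almost every $A$ below follows the pattern of
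Rissanen's lower bound in universal coding \cite{Ris86}.

\begin{theorem}\label{thm:control}
Suppose that $Y_1$ is not almost surely zero. Then every controller satisfies
\begin{align}\label{eq:time}
\liminf_{\eps\to0}\frac{\eps\,T^*_\gamma(\eps)}{\log(1/\eps)}\ge n^2\sigma^2.
\end{align}
\end{theorem}

The condition on $Y_1$ is implicit in \cite{Rag10}, whose proof takes the
coordinates of every $Y_t$ to be almost surely nonzero. It cannot be dropped.
If $n=1$, $Y_1=0$ and $U_t\equiv0$, then $R_1\equiv0$ and
$T^*_\gamma\equiv1$. Yet this controller is persistently exciting, because
$V_{t+1}^2\le2Y_{t+1}^2+2Y_t^2$.

\begin{proof}
Let $Q_1$ be the law of $Y_1$, and let $Q_t=N(0,\sigma^2I)$ for $t\ge2$.
Since $D(P_{A,t+1}\|Q_{t+1})=\|AY_t+U_t\|^2/(2\sigma^2)$, equation
\eqref{eq:div} gives $\E_{A,\gamma}\log G_A\ge-R_T(A)/(2\sigma^2)$. Fix
$\lambda\in(0,1)$ and put $S_A\deq e^{-\lambda J_T(A)/(2\sigma^2)}$. By
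Jensen's inequality and \eqref{eq:dom}, which holds for any system,
\begin{align}\label{eq:pointwise}
e^{-(1+\lambda)R_T(A)/(2\sigma^2)}\le\E_{A,\gamma}[G_AS_A]
\le\E_{Q,\gamma}S_A.
\end{align}
The law $\Pi_{Q,\gamma}$ does not involve $A$, and under it $Y_2,\ldots,Y_T$
are white noise whatever the controller does. This is why no excitation
hypothesis is needed. Integrating the right-hand side over $A$ is a Gaussian
calculation, given in the Appendix:

\begin{lemma}\label{lm:gauss}
For $T>3n$,
\begin{align*}
\int_{\Reals^{n\times n}}\E_{Q,\gamma}S_A\,dA
\le\left(\frac{2\pi}{\lambda(T-3n)}\right)^{n^2/2}.
\end{align*}
\end{lemma}

Multiply \eqref{eq:pointwise} by $T^{(1-\lambda)n^2/2}$ and sum over
$T=2^k>3n$. By the lemma, the sum has a finite integral over $A$. So for
almost every $A$ its terms are eventually at most $1$, that is,
\begin{align*}
R_T(A)\ge\frac{1-\lambda}{1+\lambda}\,n^2\sigma^2\log T
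\quad\text{for all large }T=2^k.
\end{align*}
Since $R_T$ is nondecreasing in $T$, letting $\lambda\to0$ along a sequence
gives
\begin{align}\label{eq:ae}
\liminf_{T\to\infty}\frac{R_T(A)}{\log T}\ge n^2\sigma^2
\quad\text{for almost every }A.
\end{align}

Any two zeros of $R_1$ differ by an element of the subspace
$\{B:BY_1=0\text{ a.s.}\}$, which is proper because it omits $I$. The zeros
thus form a null set, and we may fix $A\in\Lambda$ that satisfies both
\eqref{eq:ae} and $R_1(A)>0$. Let $\tau\le T^*_\gamma(\eps)$ be the first $T$
with $R_T(A)<\eps T$. We need only consider those $\eps$ for which $\tau$ is
finite. For them $\eps\tau>R_\tau(A)\ge R_1(A)$, so
$\tau>R_1(A)/\eps$. As $\eps\to0$, \eqref{eq:ae} therefore yields
\begin{align*}
\eps\tau>R_\tau(A)\ge(1-o(1))\,n^2\sigma^2\log\frac{R_1(A)}{\eps},
\end{align*}
which proves \eqref{eq:time}.
\end{proof}

The $o(1)$ term may depend on the controller. For a finite-horizon bound that
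does not, take $\lambda=1$, for which \eqref{eq:pointwise} and
Lemma~\ref{lm:gauss} remain valid, and integrate over the cube
$[-1/n,1/n]^{n\times n}\subseteq\Lambda$. For every controller, every initial
law and every $T>3n$, this gives
\begin{align*}
\sup_{A\in\Lambda}R_T(A)\ge\frac{n^2\sigma^2}{2}\log\frac{2(T-3n)}{\pi n^2}.
\end{align*}

\section{Conclusion}

The Meta-Theorem is what Jensen's inequality makes of the first-moment bound
\eqref{eq:two}. Feedback adds nothing to the proof, because the true and the
auxiliary closed loops share their controller factors. A test function that
rewards correct identification gives the Meta-Theorem, and one that rewards
small regret gives the minimum-time bound for all controllers.

\appendices
\section{Proof of Lemma~\ref{lm:gauss}}

Let $M=\sigma^{-2}\sum_{t=2}^TY_tY_t^\tr$. Under $\Pi_{Q,\gamma}$, this is
the Gram matrix of $n$ independent standard Gaussian vectors in
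$\Reals^{T-1}$. Its determinant is the product of the squared distances from
each vector to the span of the preceding ones. By rotational invariance,
these are independent $\chi^2_k$ variables with $k=T-1,\ldots,T-n$
(Bartlett's decomposition). For each such $k$ we have $k>2n$, and
Cauchy--Schwarz gives
\begin{align*}
\E(\chi_k^2)^{-n/2}&\le\big(\E(\chi_k^2)^{-n}\big)^{1/2}\\
&=\prod_{i=1}^n(k-2i)^{-1/2}\le(T-3n)^{-n/2}.
\end{align*}
Hence $\E_{Q,\gamma}(\det M)^{-n/2}\le(T-3n)^{-n^2/2}$.

Now fix a trajectory with $\det M>0$, and let $a_1,\ldots,a_n$ be the rows of
$A$, written as column vectors. Drop the term $t=1$ from $J_T(A)$ and
complete the square. The minimum value is nonnegative, so
\begin{align*}
\sigma^{-2}J_T(A)\ge\sum_{j=1}^n(a_j-b_j)^\tr M(a_j-b_j),
\end{align*}
where the vectors $b_j$ depend only on the trajectory. Therefore
\begin{align*}
\int S_A\,dA\le(2\pi/\lambda)^{n^2/2}(\det M)^{-n/2}.
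\end{align*}
Taking $\E_{Q,\gamma}$ and using Tonelli's theorem proves the lemma.

\end{document}
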